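# What a Table of Peers Reveals: Recovering Hyperbolic Quantile Frontiers without Input or Output Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hyperbolic α-quantile estimator gives each of $n$ firms a target on an estimated frontier and a list of $k\approx(1-\alpha)n$ peers. This paper asks how much the lists alone reveal. We assume independent sampling, a smooth and strictly monotone frontier, and a regular positive density, and we consider any bounded range of input-output mixes. For fixed α, with probability tending to one, every data set that produces the same lists has the same targets to within $n^{-1+o(1)}$, apart from units, a common power and the labels of the variables. For shorter lists with $k/\log n\to\infty$, the answer depends on dimension. Up to factors $n^{o(1)}$, the largest error compatible with the lists is $1/k$ with three or more variables, and $\min\{1,\sqrt{n/k^3}\}$ with two. Lists of just over logarithmic length therefore determine the frontier in three or more dimensions, while one input and one output require about $n^{1/3}$ peers.

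*JEL* classification nos.: C14, D24. Keywords: benchmarking, peers, quantile frontier, disclosure, ordinal embedding.

## 1 Introduction

An efficiency study usually has two products. One is a set of scores. The other is a set of names, which tells each manager whose operations to study. Names appear to carry much less information than scores, and an agency that holds confidential data might release them without much concern.

Wheelock and Wilson (2007) give a simple rule for producing the names. Each firm is moved along a hyperbolic path to an unconditional α-quantile frontier, and its peers are the firms that dominate the resulting point. Their Table 5 reports these lists for 44 Federal Reserve offices. Because no input or output is conditioned on, all the lists refer to one frontier, and they overlap in a pattern that reflects its shape. We ask whether the frontier, and the data, can be recovered from that pattern.

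Work on quantile frontiers has concentrated on the numerical estimates. It covers their limit distributions (Daouia and Simar, 2007), extreme orders (Daouia et al., 2010), robustness (Daouia and Gijbels, 2011), directional versions (Simar and Vanhems, 2012; Daouia et al., 2017), and their relation to quantile regression (Dai et al., 2022). In data envelopment analysis, peer relations have been used to rank efficient units (Torgersen et al., 1996; Liu et al., 2009). We know of no work that treats the lists as the only data.

The closest results concern the recovery of Euclidean point configurations from comparisons of distances (Kleindessner and von Luxburg, 2014; Terada and von Luxburg, 2014). For $n$ random points in $d$ dimensions, Arias-Castro (2017) obtains an error of order $(\log n/n)^{1/d}$ when all pairs of distances are compared. He obtains consistency from comparisons among $k$ nearest neighbors when $k\gg\sqrt{n\log n}$. Hashimoto et al. (2015) use unordered neighbor lists and, under regularity conditions, need $k\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$, although their simulations succeed with logarithmic $k$. Ellenberg and Jain (2019) give nearly sharp bounds for triple comparisons on the line. These results do not apply here, since dominance is not Euclidean proximity and most firms may be nobody's peer.

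We show that peer tables are very rigid. Under the smoothness and positivity assumptions of Section 3.1, on a bounded range of mixes, and apart from unavoidable normalizations, we determine up to factors $n^{o(1)}$ how far the targets of any data set with the observed table can be from the true targets. For fixed α the answer is $n^{-1}$ in every dimension, far below the root-$n$ sampling error. The inputs, outputs and scores of firms in a region that we describe exactly are determined to the same accuracy. With three or more variables, the targets are determined whenever $k/\log n\to\infty$. With two variables there is a threshold at $k=n^{1/3+o(1)}$.

Section 2 defines peer tables and notes what they cannot reveal. Section 3 gives the statistical model and an illustration. Section 4 states the results, whose proofs are in the Appendix. Section 5 discusses implications, and Section 6 concludes.

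## 2 Peer Tables and Their Limitations

A firm uses inputs $x\in\mathbb R^p_{++}$ to produce outputs $y\in\mathbb R^q_{++}$. Put $d=p+q\ge2$ and

$$z=(\log x,\,-\log y)\in\mathbb R^d .$$

Then $z$ weakly dominates $z'$ when $z\le z'$. Hyperbolic paths become lines parallel to $\mathbf 1=(1,\dots,1)$. We label the path through $z$ by the orthogonal projection $\bar z$ of $z$ on $\mathbb V=\{u:\sum_ju^j=0\}$, so $\bar z$ describes the firm's mix. Superscripts denote coordinates, $e_j$ is the $j$th unit vector, and $|\cdot|$ is the maximum norm.

Given data $Z_1,\dots,Z_n$, let $\widehat H(z)=n^{-1}\#\{l:Z_l\le z\}$ and $k=\lfloor n(1-\alpha)\rfloor+1$. Define

$$\hat t(z)=\min\{t:\widehat H(z+t\mathbf 1)\ge k/n\},\qquad \hat\pi(z)=z+\hat t(z)\mathbf 1. \tag{2.1}$$

Thus $\hat t(z)$ is the $k$th smallest of the numbers $\max_j(Z_l^j-z^j)$. The Wheelock–Wilson score of firm $i$ is $\hat\gamma_i=\exp\{-\hat t(Z_i)\}$. Its *target* is $\hat\pi_i=\hat\pi(Z_i)$, and its *peer list* is

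$$N_i=\{l:Z_l\le\hat\pi_i\}. \tag{2.2}$$

For continuously distributed data each list has exactly $k$ members almost surely. The *peer table* is $(N_1,\dots,N_n)$, with each list unordered. Call a firm *listed* if it belongs to some list. A listed firm belongs to its own list, because $Z_l\le\hat\pi_i$ implies $\hat t(Z_l)\ge\hat t(\hat\pi_i)=0$.

A *twin* of the sample is any data set $z_1',\dots,z_n'\in\mathbb R^d$ for which (2.1)–(2.2) give the same table. Its targets and scores are written $\pi_i'$ and $\gamma_i'$. No smoothness, boundedness or sampling assumption is imposed on a twin.

Some twins always exist. The table is unchanged by the group $\mathcal G$ of maps

$$Tz=a\,\sigma z+b,\qquad a>0,\quad b\in\mathbb R^d,$$

where σ permutes coordinates. These maps change units, raise all quantities to a common power, and relabel the variables. In addition, a firm on no list can be moved arbitrarily far backward along its path, and a firm on every list arbitrarily far forward. The scores of such firms cannot be recovered.

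## 3 Recovery from Peer Lists

### 3.1 The Statistical Model

Let $h(z)$ be the logarithm of the hyperbolic distance function of the true technology. Then $h(z+t\mathbf 1)=h(z)+t$, and the production set is $\mathcal P=\{h\ge0\}$. Path $u$ meets the full frontier at $\Gamma(u)=u-h(u)\mathbf 1$.

**Assumption 3.1.** *The function $h$ is differentiable on $\mathbb R^d$. Its partial derivatives are strictly positive and locally Lipschitz.*

**Assumption 3.2.** *The $Z_i$ are iid with a density $f$ that is continuous and strictly positive on $\mathcal P$ and zero elsewhere. The one-dimensional marginal densities are locally bounded.*

**Assumption 3.3.** *The order α may depend on $n$, subject to $k/\log n\to\infty$ and $\limsup k/n<1$.*

The first two assumptions resemble those of Park et al. (2000) and Wheelock and Wilson (2007), except that $\mathcal P$ is not compact here. Convexity is not required.

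### 3.2 The Recovery Error

Fix a closed Euclidean ball $U\subset\mathbb V$ centered at zero, of any positive radius. Define

$$R_n=\sup_{\text{twins}}\ \inf_{T\in\mathcal G}\ \max_{i:\,\bar Z_i\in U}\ |T\pi_i'-\hat\pi_i|. \tag{3.1}$$

An analyst who sees only the table, and finds any data set that reproduces it, recovers these targets with error at most $R_n$ after normalization. Errors in logarithms correspond to relative errors in quantities.

### 3.3 A Simple Illustration

If $l\notin N_i$, there is a variable in which firm $l$ fails to meet target $i$. Suppose that

$$l\notin N_i,\qquad l'\notin N_{i'},\qquad l\in N_{i'},\qquad l'\in N_i. \tag{3.2}$$

Then no variable can account for both exclusions in any twin. Otherwise that coordinate would satisfy $\pi_i'<z_l'\le\pi_{i'}'<z_{l'}'\le\pi_i'$. This is the argument behind the standard examples of Dushnik and Miller (1941) in order dimension theory.

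Consider four rows of Table 5 in Wheelock and Wilson (2007).

| Office | Reported peers | Omitted from {11, 13, 17, 23} |
|---|---|---|
| 40 | 13, 17, 19, 23 | 11 |
| 41 | 11, 17, 23, 27 | 13 |
| 31 | 11, 13, 23, 27 | 17 |
| 36 | 11, 13, 17, 19, 22 | 23 |

Any two of the four omissions satisfy (3.2). The names alone thus prove that at least four variables were used.

In a large sample, such patterns separate all $d$ variables and reveal the local ordering of each. Locally, every variable in a twin is then close to an increasing function $\phi_j$ of a true variable. Cardinal information comes from the fact that a firm and its target share a path. If the target of $z$ is $z+t\mathbf 1$, then $\phi_j(z^j+t)-\phi_j(z^j)$ must be nearly the same for all $j$. This is a version of Pexider's equation, whose monotone solutions are affine (Aczél, 1966). The difficulty is that the equation holds only approximately, at sparse sample points, and with values of $t$ that depend on the whole sample.

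## 4 Asymptotic Results

Write

$$\epsilon=\frac{\log n}{k},\qquad \delta=\Big(\frac kn\Big)^{1/d},\qquad \eta=\epsilon\exp\Big(4\sqrt{\log(1/\epsilon)}\Big).$$

Under Assumption 3.3, $\eta=\epsilon^{1-o(1)}\to0$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the twin. We write "whp" for "with probability tending to one."

**Theorem 4.1.** *Under Assumptions 3.1–3.3, whp,*

$$R_n\le\begin{cases}C\eta,& d\ge3,\\ C\eta\sqrt{n/k},& d=2.\end{cases}$$

These bounds cannot be improved by a power of $n$, except where they exceed the trivial bound of order one.

**Theorem 4.2.** *Under Assumptions 3.1–3.3, whp,*

$$R_n\ge\begin{cases}c\,k^{-1}(\log n)^{-2d-1},& d\ge3,\\ c\min\{1,\ \sqrt{n/k^3}\,(\log n)^{-7}\},& d=2.\end{cases}$$

Combining the two theorems gives the following.

**Corollary 4.1.** *Suppose Assumptions 3.1–3.3 hold.*

*(i) For fixed $\alpha\in(0,1)$ and any $d\ge2$, $R_n=n^{-1+o(1)}$ whp.*

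*(ii) If $d\ge3$, then $R_n\to0$ in probability.*

*(iii) If $d=2$, then $R_n\to0$ in probability when $k\ge n^\iota$ for some $\iota>1/3$. When $k\le n^{1/3}(\log n)^{-5}$, $R_n\ge c$ whp.*

The role of dimension has a geometric explanation. The table determines each patch of frontier of width δ, with relative error η, up to a scale factor specific to that patch. When $d=2$ the patches form a chain, and the scale can drift over its $1/\delta$ links. When $d\ge3$, chains can be closed into triangles. A triangle is determined up to scale by the directions of its sides, and this prevents the drift.

Targets with paths in $U$ lie within $C\delta$ of the full frontier whp. Hence, for $d\ge3$ and $k$ of order $n^{1/(d+1)}$, the table determines the full frontier along these paths, up to $\mathcal G$, with error at most $n^{-1/(d+1)+o(1)}$. For comparison, the free disposal hull estimator has pointwise rate $n^{-1/d}$ when all quantities are observed (Park et al., 2000).

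We turn to the firms' own data. Let $H(z)=\Pr(Z_1\le z)$, and let $\zeta^j$ be the $(1-\alpha)$-quantile of $Z_1^j$. Define

$$\mathcal D_\alpha=\{z:H(z)<1-\alpha,\ \ z^j>\zeta^j\text{ for some }j\}.$$

**Theorem 4.3.** *Suppose Assumptions 3.1 and 3.2 hold, $\alpha\in(0,1)$ is fixed, and $\mathcal K\subset\mathcal D_\alpha$ is compact. Whp, for every twin there is a map $Tz=a\,\sigma z+b$ in $\mathcal G$ such that*

$$\max_{l:\,Z_l\in\mathcal K}\big\{|Tz_l'-Z_l|+|a\log\gamma_l'-\log\hat\gamma_l|\big\}\le C\eta=n^{-1+o(1)}.$$

Apart from its boundary, the region $\mathcal D_\alpha$ cannot be enlarged. By uniform convergence of $\widehat H$ and its marginals, a firm at a fixed point with $H(z)>1-\alpha$ is eventually on no list. A firm with $z^j<\zeta^j$ for all $j$ is eventually on every list. Section 2 showed that neither score can be recovered.

## 5 Policy Implications

Under our assumptions, withholding quantities and scores gives little protection in large samples if the complete peer table is released. For fixed α, the table determines the data of firms in $\mathcal K$ up to $d+1$ real parameters and a permutation. These firms all lie beyond the quantile frontier, so they are among the best performers. Shortening the lists reduces precision. With three or more variables, however, mixes in a bounded range are still revealed as long as $k/\log n\to\infty$.

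Three qualifications apply. First, the results are asymptotic and do not assert that the data of the 44 Federal Reserve offices can be reconstructed. Second, they concern information rather than computation. A twin can be found by assigning a variable to each exclusion and solving linear inequalities, but we give no efficient algorithm. Third, Theorem 4.2 is not a privacy guarantee. It concerns all data sets with the same table, and a procedure that exploits the sampling model might do better.

## 6 Summary and Conclusions

Under smoothness and positivity assumptions, and on a bounded range of mixes, the peer lists of the hyperbolic quantile estimator determine its targets up to units, a common power and labels. For fixed α the remaining ambiguity is negligible relative to sampling error. For short lists, a third variable reduces the required length from about $n^{1/3}$ to just over $\log n$. Our upper and lower bounds differ by factors $n^{o(1)}$. Closing that gap, and treating lists of bounded length, remain open problems.

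## A Appendix

Throughout, $n$ is large and $B(z,r)$ is the closed cube with center $z$ and radius $r$. The events constructed below do not involve a twin, so their consequences hold for all twins at once.

Define $t(z)$ and $\pi(z)$ by (2.1) with $H$ in place of $\widehat H$. Both $t$ and $\hat t$ are nonincreasing and 1-Lipschitz. Both π and $\hat\pi$ are 2-Lipschitz and depend only on $\bar z$.

**Lemma A.1.** *Let $K\subset\mathbb V$ be compact. The following hold uniformly over $\bar z\in K$.*

*(i) If $y\in\mathcal P$, $y\le z$ and $h(z)\le c$, then $|z-y|\le Ch(z)$.*

*(ii) $c\delta\le h(\pi(z))\le C\delta$. For some constant $\kappa\in(0,1/2)$, all $j$ and $0\le s\le1$,*

$$\kappa s\le t(z-se_j)-t(z)\le(1-\kappa)s. \tag{A.1}$$

*Moreover, whp:*

*(iii) $|\hat t(z)-t(z)|\le C\sqrt\epsilon\,\delta$;*

*(iv) $\hat t$ satisfies (A.1) for $C\epsilon\delta\le s\le c\delta$;*

*(v) deleting any set of at most $4\log n$ firms, with $k$ unchanged, changes $\hat t(z)$ by at most $C\epsilon\delta$.*

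**Proof.** We enlarge $K$ when necessary. For (i), put $s=\min\{1,z^j-y^j\}$ and note that $0\le h(z-se_j)\le h(z)-c's$.

It follows that $H(z)\asymp h(z)^d$ for $0\le h(z)\le c$. Also $H(z)\to1$ uniformly as $h(z)\to\infty$. This gives $h(\pi(z))\asymp\delta$. In any band $A\delta\le h(z)\le A'\delta$ with fixed $0<A<A'$,

$$H(z+se_j)-H(z)\asymp s\delta^{d-1},\qquad 0\le s\le\delta. \tag{A.2}$$

The lower bound follows from positivity of $f$. The upper bound follows from (i) when δ is small and from the marginal densities otherwise. For small κ and $0<s\le c\delta$, (A.2) gives

$$H\big(\pi(z)-se_j+\kappa s\mathbf 1\big)<k/n<H\big(\pi(z)-se_j+(1-\kappa)s\mathbf 1\big).$$

This proves (A.1) for short steps, and longer steps follow by addition.

Let $P_n$ and $P$ be the empirical and true laws. The relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) gives, whp and for all products of intervals $Q$,

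$$|P_nQ-PQ|\le C\big(\sqrt{PQ\,\log n/n}+\log n/n\big).$$

Here $\log n/n=\epsilon\delta^d$. Applying this to orthants gives (iii). Applying it to slabs shows that the empirical version of the increment in (A.2) lies between $c(s-C\epsilon\delta)\delta^{d-1}$ and $C(s+\epsilon\delta)\delta^{d-1}$. This gives (v). It also gives $\widehat H(\hat\pi(z))=k/n+O(\epsilon\delta^d)$, so the preceding argument proves (iv), after reducing κ if necessary. □

By (A.1), adding $se_j$ to $z$ moves $\pi^j(z)$ in the direction of $s$ and all other coordinates of $\pi(z)$ in the opposite direction. Each moves by between $\kappa|s|$ and $|s|$.

The next lemma is a stability result for Pexider's equation on a sparse random set.

**Lemma A.2.** *Fix $A>0$ and $m\in\{3,4\}$. Let $\xi_1,\xi_2,\dots$ be a sample of at least $ck$ independent uniform points in*

$$\Pi_m=\Big\{\xi\in[-1,1]^m:\sum_s\xi^s=0\Big\}.$$

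*With probability $1-O(n^{-2})$ the following holds. Whenever nondecreasing functions $g_1,\dots,g_m$ on $[-2,2]$ satisfy*

$$\sum_sg_s(\xi_i^s-A\epsilon)\le0\le\sum_sg_s(\xi_i^s+A\epsilon)\quad\text{for all }i, \tag{A.3}$$

*there are $a\ge0$ and $b_1,\dots,b_m$ such that $|g_s(x)-ax-b_s|\le C\eta a$ for all $s$ and $|x|\le1/4$.*

**Proof.** *Step 1: normalization.* Except with probability $Ce^{-ck}$, there are sample points within $0.01$ of $\pm0.92\,(1,-\frac1{m-1},\dots,-\frac1{m-1})$ and of all permutations of these vectors. Then (A.3) gives

$$\max_s\{g_s(0.9)-g_s(-0.9)\}\le3\max_s\{g_s(0.5)-g_s(-0.5)\}. \tag{A.4}$$

If the left side is zero, take $a=0$. Otherwise rescale so that it equals one.

*Step 2: a population inequality.* Let $P$ now be the uniform law on $0.8\,\Pi_m$, and let $J=[-0.8,0.8]$. Put $Sg(\xi)=\sum_sg_s(\xi^s)$ and $\|g\|=\sum_s\int_J|g_s|$. Let $\mathcal A$ be the space of tuples $(ax+b_s)_s$ with $\sum_sb_s=0$. We claim that all integrable tuples satisfy

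$$\operatorname{dist}(g,\mathcal A)\le C\,P|Sg|. \tag{A.5}$$

The marginal densities of $P$ are bounded above and below on $J$, and

$$g_s(\xi^s)=E[Sg\mid\xi^s]-\sum_{s'\ne s}E[g_{s'}(\xi^{s'})\mid\xi^s].$$

Each operator in the sum has a kernel $K(x,y)$ for which $y\mapsto K(\cdot,y)$ is continuous from $J$ into $L^1(J)$. It is therefore compact on $L^1(J)$.

If (A.5) failed, there would be a sequence with $\|g\|=\operatorname{dist}(g,\mathcal A)=1$ and $P|Sg|\to0$. By the last display, a subsequence would converge to a solution of $Sg=0$. Applying $(\partial_1-\partial_2)(\partial_1-\partial_3)$ in the sense of distributions gives $g_1''=0$, and likewise for the other components. The limit thus lies in $\mathcal A$, a contradiction.

*Step 3: the mean error.* Except with probability $e^{-ck}$, some $n'\ge ck$ sample points lie in $0.8\,\Pi_m$. Condition on $n'$ and let $P'$ be their empirical law. Divide $J$ into equal bins of length $\ell\in[A'\epsilon,2A'\epsilon]$, where $A'\ge A$. Let $W$ be the supremum of $\big|P'|Sw|-P|Sw|\big|$ over tuples $w$ that are constant on bins and have $\|w\|\le1$.

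We use symmetrization and contraction, as in Talagrand's (1990) sampling of $L^1$ norms. Each costs a factor two inside a convex increasing function (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). The extreme tuples $w$ have one nonzero component, equal to $\pm1/\ell$ on one bin. With independent random signs $\varepsilon_i$ and $0\le y\le1$, we obtain

$$E\,e^{yn'\ell W/4}\le E\max_{s,\ \text{bins }I}\exp\Big(y\Big|\sum_i\varepsilon_i1\{\xi_i^s\in I\}\Big|\Big)\le\frac C\ell\,e^{Cn'\ell y^2}.$$

Since $n'\ell\ge cA'\log n$, for any fixed small $\vartheta>0$ we can choose $A'$ so that $\Pr(W>\vartheta)\le n^{-2}$. When $W\le\vartheta$, each bin also has empirical probability at most $C\ell$.

Let a tilde denote replacement of a function by its value at the left end of each bin. At a sample point, (A.3) bounds $|S\tilde g|$ by the sum of the oscillations of the $g_s$ over the relevant bins, each enlarged by ℓ on both sides. For each $s$ these oscillations sum to at most three. Hence $P'|S\tilde g|\le C\ell$.

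Let $(ax+b_s)_s$ be an element of $\mathcal A$ nearest to $g$, and put $w_s=g_s-ax-b_s$. By Step 1 and (A.3), $g$ is within $C$ of a constant element of $\mathcal A$, so $|a|\le C$. Thus $\|w-\tilde w\|\le C\ell$ and $|S\tilde w-S\tilde g|\le C\ell$. Now (A.5) gives

$$\|w\|\le C\ell+C\vartheta\|w\|.$$

Taking ϑ small yields $\|w\|\le C\epsilon$. By (A.4), some $s$ has $g_s(x)-g_s(-x)\ge1/3$ on $[0.5,0.6]$. Averaging over this interval shows that $a\ge1/4$. Rescale so that $a=1$.

*Step 4: the maximum error.* Put $L=\sqrt{\log(1/\epsilon)}$, $\lambda=\epsilon e^L$ and $G=\lambda\mathbb Z\cap[-1/2,1/2]$. Let $\nu(y)$ count the points $x\in G$ with $\max_s|w_s(x)|>y$. Each $w_s(x)+x$ is nondecreasing. For $y\ge2\lambda$, every counted point is therefore an endpoint of a grid interval on which some $|w_s|$ exceeds $y/2$. Consequently

$$\nu(8\lambda)\le C\epsilon/\lambda^2=o(1/\lambda). \tag{A.6}$$

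Say that a number *rounds down* to $x\in\lambda\mathbb Z$ if it lies in $[x+\lambda,x+2\lambda)$, and define rounding up symmetrically. Let $M=c_1e^L$, with $c_1$ small. We claim that, with probability $1-O(n^{-2})$, the following holds for both roundings, all $s$, and all $X,Y\subset G$ with $X$ nonempty and $\#Y\le\min\{M\#X,c_1/\lambda\}$:

> Some sample point has coordinate $s$ rounding into $X$ and all other coordinates rounding into $G\setminus Y$.

Indeed, given $\xi^s\in[-0.6,0.6]$, the other coordinates all lie in $[-0.4,0.4]$ with probability at least $c$, and each has a bounded conditional density. One point thus succeeds with probability at least $c\lambda\#X$. All points fail with probability at most $n^{-ce^L\#X}$. There are at most $n^{(M+1)\#X}$ pairs $(X,Y)$ for a given $\#X$, so a union bound proves the claim.

Suppose $y\ge32\lambda$ and $\nu(y)>0$. For some $s$, there is a set $X$ of at least $\nu(y)/8$ grid points on which $w_s>y$, or one on which $w_s<-y$. Consider the first case; the second uses rounding up. Let $Y$ be the set counted by $\nu(y/4)$. If $\#Y\le M\#X$, then (A.6) lets us apply the claim with rounding down. The resulting grid points satisfy $\sum g_{s'}(x_{s'})\le0$ and $\sum x_{s'}\ge-8\lambda$. Hence

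$$8\lambda\ge\sum_{s'}w_{s'}(x_{s'})>y-3y/4\ge8\lambda,$$

which is impossible. Therefore $\nu(y/4)\ge(M/8)\nu(y)$.

Iterate this $\lceil2L\rceil$ times. Since $(M/8)^{\lceil2L\rceil}\ge1/\epsilon>\nu(8\lambda)$, we get $\nu(8\lambda4^{\lceil2L\rceil})=0$. Finally, $8\lambda4^{\lceil2L\rceil}\le C\eta$, and monotonicity extends the bound between grid points. □

**Lemma A.3.** *Let $K\subset\mathbb V$ be compact. There is a constant $r>0$ such that, whp, for every twin and every $u\in K$ there are $a_u>0$, $b_u\in\mathbb R^d$ and a permutation $\sigma_u$ with*

$$|\sigma_u\pi_i'-a_u\hat\pi_i-b_u|\le C\eta a_u\delta\quad\text{whenever }|\bar Z_i-u|\le r\delta. \tag{A.7}$$

**Proof.** Use Lemma A.1 on a larger compact set. It suffices to treat one $u$ with an additional failure probability $O(n^{-2})$. A union bound over an $(r\delta/2)$-net, which has $O(n)$ points, then gives the result with $r$ halved.

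Move the origin to $\pi(u)$ and take a small constant multiple of δ as the unit of length. Then $t(0)=0$. On $B(0,3)$, the expected number of firms per unit volume is of order $k$, (A.1) holds, and $|\hat t-t|\le C\sqrt\epsilon$. Fix

$$r_1=\kappa^4/300,\qquad r_2=\kappa r_1/32,\qquad\rho=r_1/100.$$

*Step 1: decoupling.* Suppose $|v|\le2$ and $t(v)=\pm\varrho$ for a constant $0<\varrho\le1$, and let $B=B(v,\varrho/8)$. For $z\in B$ we have $|\pi(z)-\pi(v)|\le\varrho/4$. According to the sign of $t(v)$, each point of $B$ dominates either all or none of $B(\pi(v),\varrho/2)$.

Condition on which firms lie in $B$ and on the positions of all other firms. This fixes $\widehat H$ on $B(\pi(v),\varrho/2)$. It therefore determines whether $|\hat t-t|\le C\sqrt\epsilon$ on $B$ and, if so, determines $\hat t$ on $B$. The firms in $B$ remain iid with density bounded below. There are at least $ck$ of them, except with probability $e^{-ck}$.

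We also use the fact that the image of Lebesgue measure under a 1-Lipschitz function on an interval dominates Lebesgue measure on the function's range.

Let $\epsilon_1=C\epsilon$ with $C$ large. Except with probability $O(n^{-2})$, the following hold for all $v\in B(0,1)$ and all $j$.

(F) Some firm is within ρ of $v$ and has $j$th coordinate within $\epsilon_1$ of $v^j$.

(T) If $t(v)=0$, some target has the same property.

Statement (F) follows from a union bound over $O(k)$ slabs. For (T), take $v_0$ in a finite $(\kappa\rho/64)$-net of $\{t=0\}\cap B(0,1)$ and decouple the cube $B(v_0+\rho\mathbf 1,\rho/8)$. Its firms have targets within $\rho/2$ of $v_0$. Hold all coordinates but the $j$th within $\kappa\rho/64$ of the center. As $z^j$ crosses the cube, $\hat\pi^j(z)$ is 1-Lipschitz and, by (A.1), covers $[v_0^j-\kappa\rho/16,v_0^j+\kappa\rho/16]$. A given subinterval of length $\epsilon_1/2$ is missed by all firms with probability at most $e^{-ck\epsilon_1}\le n^{-4}$. A union bound proves (T).

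*Step 2: recovering the orders.* By (A.1), $\pi(-e_j/4)$ has $j$th coordinate in $[-1/4,-\kappa/4]$ and all others at least $\kappa/4$. Choose a target $\hat\pi_{i_j}$ within ρ of it. Choose a firm $Z_{l_j}$ within ρ of the point whose $j$th coordinate is $-\kappa/8$ and whose other coordinates are $-1/2$. Then $l_j\in N_{i_{j'}}$ exactly when $j\ne j'$.

Fix a twin. By (3.2), the $d$ exclusions $l_j\notin N_{i_j}$ occur in disjoint, nonempty sets of coordinates. Each set is thus a singleton. Permute the twin's coordinates so that the $j$th set is $\{j\}$.

Call $i$ *central* if $|\hat\pi_i|\le\kappa/10$. Every $l_j$ belongs to every central list. Suppose $i$ and $i'$ are central and $\hat\pi_{i'}^j>\hat\pi_i^j+2\epsilon_1$. By (F), some firm $l$ has $j$th coordinate strictly between these values and other coordinates within ρ of $-1/2$. It belongs to $N_{i'}$ and to $N_{i_{j'}}$ for all $j'\ne j$, but not to $N_i$. By (3.2), its exclusion from $N_i$ can occur only in coordinate $j$ of the twin. Hence

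$$\pi_i'^j<z_l'^j\le\pi_{i'}'^j. \tag{A.8}$$

For $|x|\le\kappa^2/20$ define the nondecreasing function

$$\phi_j(x)=\max\{\pi_i'^j:i\text{ central},\ \hat\pi_i^j\le x\}.$$

The set is nonempty, by (T) at $\pi(-\kappa e_j/12)$. By (A.8),

$$\phi_j(\hat\pi_i^j-3\epsilon_1)<\pi_i'^j\le\phi_j(\hat\pi_i^j)\quad\text{if }|\hat\pi_i|\le\kappa^2/25. \tag{A.9}$$

Next let $|Z_l|\le4r_1/\kappa$ and $t(Z_l)\ge r_1/2$. For either sign, (A.1) provides $s\in[r_1/3,5r_1/\kappa^2]$ such that $t$ vanishes at $Z_l\pm2\epsilon_1e_j+s(\mathbf 1-e_j)$. Apply (T) at this point. The resulting target satisfies (A.9) and exceeds $Z_l$ by at least $r_1/4$ in each coordinate other than $j$.

With the plus sign, $l$ is on that target's list, so $z_l'^j\le\phi_j(Z_l^j+3\epsilon_1)$. This holds for every $j$. With the minus sign, $l$ is not on the list. The upper bounds just obtained and (A.9) show that, in the twin, this exclusion can occur only in coordinate $j$. Therefore

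$$\phi_j(Z_l^j-6\epsilon_1)\le z_l'^j\le\phi_j(Z_l^j+3\epsilon_1). \tag{A.10}$$

*Step 3: recovering the scales.* Fix $j\ne j'$ and $v$ with $t(v)=r_1$ and $|v|\le3r_1/\kappa$. Decouple $B(v,r_1/8)$. Its firms satisfy (A.10), and their targets satisfy (A.9). Since a firm and its target share a path,

$$z_l'^j-z_l'^{j'}-\pi_l'^j+\pi_l'^{j'}=0. \tag{A.11}$$

Suppose $d\ge3$, and choose a third coordinate $j''$. Hold all other coordinates within $r_2$ of those of $v$. As $z^{j''}$ crosses the cube, $\hat t(z)$ covers $[r_1-2r_2,r_1+2r_2]$. The conditional law of

$$\xi_l=r_2^{-1}\big(Z_l^j-v^j,\ \ v^{j'}-Z_l^{j'},\ \ v^j+r_1-\hat\pi_l^j,\ \ \hat\pi_l^{j'}-v^{j'}-r_1\big)$$

therefore dominates a constant multiple of the uniform law on $\Pi_4$. Rejection sampling leaves at least $ck$ independent uniform points, except with probability $e^{-ck}$. By (A.9)–(A.11), they satisfy (A.3) with

$$\begin{aligned}g_1(x)&=\phi_j(v^j+r_2x),& g_2(x)&=-\phi_{j'}(v^{j'}-r_2x),\\ g_3(x)&=-\phi_j(v^j+r_1-r_2x),& g_4(x)&=\phi_{j'}(v^{j'}+r_1+r_2x).\end{aligned}$$

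If $d=2$, keep $\xi^1,\xi^2,g_1,g_2$ and set $\xi^3=-\xi^1-\xi^2$. The law of ξ dominates a multiple of the uniform law on $\Pi_3$, and $Z_l$ shares a path with $v-r_2\xi_l^3e_j$. Use the nondecreasing function

$$g_3(x)=\phi_{j'}\big(\hat\pi^{j'}(v-r_2xe_j)\big)-\phi_j\big(\hat\pi^j(v-r_2xe_j)\big).$$

By Lemma A.1(iv), changing $x$ by a large multiple of ε moves both arguments by at least $3\epsilon_1$. So (A.3) again holds.

In either case Lemma A.2 gives a common slope $a\ge0$ such that $\phi_j$ and $\phi_{j'}$ are within $C\eta a$ of affine functions with that slope. This holds on intervals of radius $r_2/4$ about $v^j$ and $v^{j'}$, respectively. If two such approximations to one function overlap on an interval of fixed length, their slopes satisfy $|a-a'|\le C\eta(a+a')$.

Apply this first at $v=-r_1\mathbf 1$ to all pairs of coordinates. Then, for each $j$, apply it at finitely many points $v=\pi(se_j)-r_1\mathbf 1$ with $0\le s\le r_1/\kappa$. Choose them so that $v^j$ goes from $-r_1$ to $0$ in steps of at most $r_2/8$. It follows that, on $[-r_2/4,r_2/4]$, all the $\phi_j$ are within $C\eta a$ of affine functions with one slope $a$. By (T), (A.8) and (A.9), $a>0$. Now (A.9), applied to targets with $|\hat\pi_i|\le r_2/8$, gives (A.7) in the original units. □

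**Proof of Theorem 4.1.** Apply Lemmas A.1 and A.3 on $4U$. For any fixed $c>0$, whp every ball of radius $c\delta$ in $4U$ contains a sample path.

Let $u,u'\in3U$ with $|u-u'|\le r\delta/2$. Choose firms whose paths are sufficiently close to those of $u$ and $u-r\delta e_j/8$. By (A.1), the second target minus the first has $j$th coordinate below $-c\delta$ and all others above $c\delta$. Both firms satisfy (A.7) at $u$ and at $u'$. Comparing signs for each $j$ gives $\sigma_u=\sigma_{u'}$, so we may take all the permutations to be the identity. Put $\Psi(u)=a_u\pi(u)+b_u$. Comparing magnitudes gives

$$|a_{u'}-a_u|\le C\eta a_u,\qquad\big|\Psi(u')-\Psi(u)-a_u\{\pi(u')-\pi(u)\}\big|\le C\eta a_u\delta. \tag{A.12}$$

Let $\eta\le\eta_*\le1$. By (A.7) and Lemma A.1(iii), $R_n\le C\eta_*$ follows if every twin can be rescaled and translated so that

$$\delta|a_u-1|+|\Psi(u)-\pi(u)|\le C\eta_*\quad\text{on }U. \tag{A.13}$$

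*The case $d=2$.* If $\eta\le\delta$, normalize $a_0=1$ and apply (A.12) over $O(1/\delta)$ steps. This gives $a_u=1+O(\eta/\delta)$ and (A.13) with $\eta_*=\eta/\delta=\eta\sqrt{n/k}$. If $\eta>\delta$, the bound is trivial, since the true targets are bounded and $T$ can shrink the twin.

*The case $d\ge3$.* Divide a segment $[u,u']\subset3U$ of length at least $c$ into $M\asymp1/\delta$ equal steps to which (A.12) applies. Let $A(u,u')$ be the average of the scale factors at the initial points of the steps. Summing (A.12) and projecting on $\mathbb V$ gives

$$\bar\Psi(u')-\bar\Psi(u)=A(u,u')\{u'-u+O(\eta)\}. \tag{A.14}$$

Since $\dim\mathbb V\ge2$, we can fix $o_1,o_2\in3U$ on a line that misses $2U$. The triangles $o_1o_2u$ with $u\in2U$ are uniformly nondegenerate. The left sides of (A.14) sum to zero around each triangle, so its three averages agree up to a factor $1+O(\eta)$. Rescale so that $A(o_1,o_2)=1$. Then $\bar\Psi(u)-u$ is constant on $2U$ up to $O(\eta)$.

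It remains to control the component along $\mathbf 1$. Join $u=u_0\in U$ to a fixed boundary point $u_M$ of $2U$ by $M\asymp1/\delta$ equal steps. Write $a_m=a_{u_m}$ and $S_m=\sum_{l<m}(a_l-1)$. The projected partial sums of (A.12) give $\delta|S_m|\le C\eta(1+\delta|S_m|)$. Hence

$$\delta|S_m|\le C\eta,\qquad\delta|a_m-1|\le C\eta\ \ (m<M),\qquad\delta\sum_{m<M}a_m\le C.$$

Write $\pi(u_m)=\Gamma(u_m)+v_m$, where $|v_m|\le C\delta$. The first and second differences of $\Gamma(u_m)$ are $O(\delta)$ and $O(\delta^2)$. Summation by parts gives

$$\Big|\sum_{m<M}(a_m-1)\{\Gamma(u_{m+1})-\Gamma(u_m)\}\Big|\le C(\delta+M\delta^2)\max_m|S_m|\le C\eta$$

and

$$\Big|\sum_{m<M}(a_m-1)(v_{m+1}-v_m)\Big|\le C\delta\max_{m<M}|a_m-1|+C\delta\sum_{m<M}|a_{m+1}-a_m|\le C\eta.$$

Summing (A.12) now shows that $\Psi-\pi$ changes by $O(\eta)$ between $u$ and $u_M$. This proves (A.13) with $\eta_*=\eta$. □

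**Proof of Theorem 4.2.** Put $\Lambda=\log n$ and use Lemma A.1 on $2U$. Steps 1–4 assume that $\delta\le\Lambda^{-2}$. Ellenberg and Jain (2019) obtain lower bounds from configurations with no near-ties. A random sample has many near-ties, so we group the firms involved into clusters and move each cluster as a whole.

*Step 1: distant firms.* Put $m_l(u)=\max_j\{Z_l^j-\hat\pi^j(u)\}$. Applying Lemma A.1(i) to $Z_l\le\hat\pi(u)+m_l(u)\mathbf 1$ gives

$$m_l(u)\ge c\min\{1,|\bar Z_l-u|\}-C\delta\qquad(u\in U). \tag{A.15}$$

Also,

$$m_l(u)\ge c\qquad\big(\bar Z_l\in\tfrac12U,\ u\notin\tfrac34U\big). \tag{A.16}$$

To see this, take a point $y$ on the segment from $Z_l-m_l(u)\mathbf 1$ to $\hat\pi(u)$ with $\bar y$ on the boundary of $\frac34U$. Since $y\le\hat\pi(u)$, we have $\hat t(y)\ge0$. Thus $Z_l-m_l(u)\mathbf 1\le y\le\hat\pi(y)$, so $m_l(u)\ge m_l(\bar y)$ and (A.15) applies.

Fix $C_1$ large relative to the constants in (A.15).

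*Step 2: clusters are small.* Let $\theta=\delta/(k\Lambda^2)$. Among listed firms whose paths lie in $U$ and within $2C_1\delta$ of one another, define two kinds of *link*:

(a) a pair $l,l'$ with $|Z_l^j-Z_{l'}^j|\le\theta$ for some $j$;

(b) a triple of distinct firms $i,l,l'$ with $|Z_l^j-\hat\pi_i^j|\le\theta$ and $|Z_{l'}^{j'}-\hat\pi_i^{j'}|\le\theta$ for some $j\ne j'$.

A *cluster* is a connected component, possibly a single firm. We claim that whp any two firms in a cluster are joined by fewer than $M=\lceil\Lambda\rceil$ links.

Otherwise some shortest chain has exactly $M$ links. Each link contains a previously encountered firm and one or two new ones. After the first link, the old members of each link belong to the preceding link. There are thus at most $C^M$ patterns of roles and coordinates.

Fix a pattern and the labels of its at most $2M+1$ firms. Let $\tilde\pi$ be computed without those firms. On the event of Lemma A.1, $|\tilde\pi-\hat\pi|\le C\epsilon\delta$. Hence $\tilde\pi^j(z)$, which is nondecreasing in $z^j$, increases by at least $cs$ over steps $s$ with $C'\epsilon\delta\le s\le c\delta$. This last property depends only on the other firms. Condition on them and assume that it holds. The chain's firms are then iid, and a link of type (b) requires

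$$|Z_l^j-Z_i^j-Z_{l'}^{j'}+Z_i^{j'}|\le2\theta, \tag{A.17}$$

$$|Z_l^j-\tilde\pi^j(Z_i)|\le C\epsilon\delta,\qquad|Z_{l'}^{j'}-\tilde\pi^{j'}(Z_i)|\le C\epsilon\delta. \tag{A.18}$$

Listed firms with paths in $U$ have $0\le h\le C\delta$. Each new firm must therefore lie within $C\delta$ of an old one, in a region where $f$ is bounded. Retain only these necessary conditions, and expose the firms link by link.

If a link has one new firm, (a) or (A.17) confines one of its coordinates to an interval of length $4\theta$. Including the choice of its label, the link contributes a factor at most $Cn\theta\delta^{d-1}=C\Lambda^{-2}$.

If a link has two new firms, assume by symmetry that $l'$ is new. The other new firm is $l$ or $i$. In either case (A.18) confines its $j$th coordinate, given the rest, to an interval of length $C\epsilon\delta$. Then (A.17) restricts $l'$. The factor is at most $Cn^2(\epsilon\delta^d)(\theta\delta^{d-1})=C/\Lambda$.

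The probability of a chain is therefore at most $n(C/\Lambda)^M+o(1)\to0$. This proves the claim, so whp all clusters have diameter at most $C\Lambda\delta$.

*Step 3: the deformation.* Choose continuously differentiable functions $\beta:\mathbb V\to\mathbb R^d$ and $\omega:\mathbb V\to\mathbb R$, supported in $\frac13U$, as follows. If $d\ge3$, take $\omega=0$ and any nonzero β. If $d=2$, identify $\mathbb V$ with $\mathbb R$, choose a nonzero ω with $\int\omega\Gamma'=0$, and put $\beta(u)=\int_{-\infty}^u\omega\Gamma'$. With $c_2$ small, define

$$F_u(z)=z+\lambda\big[\beta(u)+\omega(u)\{z-\Gamma(u)\}\big],\qquad\lambda=\begin{cases}c_2/(k\Lambda^3),&d\ge3,\\c_2\min\{1,1/(k\delta\Lambda^4)\},&d=2.\end{cases}$$

Each $F_u$ has the form $az+b$ with $1/2\le a\le2$.

Suppose $|h(z)|\le C\delta$ and $u,u'$ are within $C\Lambda\delta$ of $\bar z$. If $d\ge3$, then $|F_u(z)-F_{u'}(z)|\le C\lambda\Lambda\delta$. If $d=2$, then $\partial_uF_u(z)=\lambda\omega'(u)\{z-\Gamma(u)\}$, and the bound improves to $C\lambda(\Lambda\delta)^2$. In both cases

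$$|F_u(z)-F_{u'}(z)|\le\theta/20. \tag{A.19}$$

For each cluster, choose the path $u$ of one member and set $z_l'=F_u(Z_l)$ for all members. Leave the other listed firms in place. Only firms with paths in $\frac12U$ move, and every listed firm satisfies

$$|z_l'-Z_l-\lambda\beta(\bar Z_l)|\le\delta. \tag{A.20}$$

*Step 4: the table is unchanged.* For each $i$ we find a point $\pi_i^*$ that, among the new positions of listed firms, is dominated exactly by those in $N_i$. If $i$ is listed, $\pi_i^*$ will lie on the path of $z_i'$.

When $\bar Z_i\notin\frac34U$, (A.16) and (A.20) allow us to take $\pi_i^*=\hat\pi_i$.

Suppose $u=\bar Z_i\in\frac34U$. Call a listed firm *near* if its path is within $C_1\delta$ of $u$. All peers of $i$ are near, by (A.15). For near firms put $y_l=F_u^{-1}(z_l')$. Then $|y_l-Z_l|\le\theta/10$ by (A.19). Within a cluster, the map $Z_l\mapsto y_l$ is a positive multiple of the identity plus a translation. Hence each coordinate orders the near firms as before: gaps above θ survive the perturbation, and smaller gaps lie within clusters.

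If $i$ is unlisted, let $y^*$ be the coordinatewise maximum of $y_l$ over $l\in N_i$. A near non-peer exceeds all peers in some coordinate, and so does not dominate $y^*$.

If $i$ is listed, let $y^*$ be the least point on the path of $y_i$ that is dominated by all $y_l$ with $l\in N_i$. Take a near non-peer $l'$ and a coordinate $j'$ with $Z_{l'}^{j'}>\hat\pi_i^{j'}$. For all $l\in N_i$ and all $j$,

$$(Z_{l'}^{j'}-Z_i^{j'})-(Z_l^j-Z_i^j)=(Z_{l'}^{j'}-\hat\pi_i^{j'})+(\hat\pi_i^j-Z_l^j)>0.$$

If this quantity exceeds θ, the left side remains positive when $y$ replaces $Z$. Otherwise the firms that remain on the left after cancellation form a link. It is of type (a) if $j=j'$ or $l=i$, and of type (b) otherwise. They lie in one cluster, so the sign is again preserved. Thus $y_{l'}$ does not dominate $y^*$.

In both cases $y^*\le\hat\pi_i+\theta\mathbf 1$. Set $\pi_i^*=F_u(y^*)$, so that $\pi_i^*\le\hat\pi_i+\lambda\beta(u)+\delta\mathbf 1$. By (A.15) and (A.20), with $C_1$ large and $c_2$ small, no listed firm that is not near dominates $\pi_i^*$.

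Finally, place each unlisted firm at $z_i'=\pi_i^*+s\mathbf 1$, with $s$ so large that it dominates none of these points. Every $\pi_i^*$ now lies on the path of $z_i'$ and is dominated by exactly the $k$ firms in $N_i$. We have constructed a twin.

For listed firms $\pi_i'=\pi_i^*$, and in the construction above $|y^*-\hat\pi_i|\le\theta$. Since $\theta=o(\lambda)$,

$$\pi_i'=\hat\pi_i+\lambda\beta(\bar Z_i)+o(\lambda) \tag{A.21}$$

uniformly over listed firms, with $\pi_i'=\hat\pi_i$ outside $\frac34U$. Their paths become dense in $U$, because every firm there with $h\le c\delta$ is listed.

Suppose $Tz=a\sigma z+b$ achieves a small error $e$ in (3.1). By (A.1), for each $j$ there are two unchanged targets with paths in $U$ whose difference has $j$th coordinate below $-c$ and all others above $c$. This forces σ to be the identity and $|a-1|+|b|\le Ce$. Evaluating (A.21) near a point where $\beta\ne0$ gives $e\ge c\lambda$. Hence $R_n\ge c\lambda$, which implies the stated bounds.

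*Step 5: the case $\delta>\Lambda^{-2}$.* Fix a constant $A$ with $h(\pi(u))\le A-1$ on $2U$. Whp, one of the first $\lceil\sqrt\Lambda\rceil$ firms, say $i$, has $\bar Z_i\in\frac12U$ and $A\le h(Z_i)\le A+1$. This firm is unlisted.

For a fixed index $i$ and such a position, the variables $\max_j(Z_l^j-Z_i^j)$, $l\ne i$, are iid with a locally bounded density. On the event of Lemma A.1, their $k$th and $(k+1)$st order statistics are negative and bounded. Their gap is then at least a constant times a uniform spacing, which is below $1/(n\Lambda)$ with probability $O(1/\Lambda)$. By a union bound, the gap for our firm exceeds $4g$ whp, where $g=c/(n\Lambda)$.

Replacing $Z_i$ by $Z_i+ge_1$ therefore preserves the table. It moves the target of $i$ by at least $cg$ and moves no other target. The last paragraph of Step 4 gives $R_n\ge cg$. Since $1/k\le\Lambda^{2d}/n$, and $1/(k\delta)\le\Lambda^6/n$ when $d=2$, the stated bounds follow. □

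**Proof of Theorem 4.3.** Put $\psi_z(u)=\max_j\{z^j-\hat\pi^j(u)\}$. If $z^j>\zeta^j$, there is a point $v$ with $H(v)=1-\alpha$ and $v^j<z^j$. If $H(z)<1-\alpha$, then $z$ strictly dominates its own population target. By compactness and Lemma A.1, we can choose $U$ large enough that the following holds whp. For every $z\in\mathcal K$, we have $\bar z\in U$, and $U$ contains two balls of radius $c$ on which $\psi_z\le-c$ and $\psi_z\ge c$, respectively.

Choose a constant $A$ with $h(\pi(u))\le A-1$ on $U$. Condition on which firms lie in $\{\bar z\in U,\ A\le h(z)\le A+1\}$ and on the positions of all others. As in Step 1 of Lemma A.3, this whp fixes $\hat\pi$ on $U$ and leaves at least $cn$ iid paths with density bounded below.

The function $\psi_z$ is 2-Lipschitz. Integrating along parallel segments between the two balls shows that each of the events $\psi_z\in[\eta/3,2\eta/3]$ and $\psi_z\in[-2\eta/3,-\eta/3]$ has probability at least $c\eta$. Since $n\eta/\log n\to\infty$, a union bound over an $(\eta/4)$-net of $\mathcal K$ applies. Whp, every $z\in\mathcal K$ therefore has firms $i,i'$ with paths in $U$ such that

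$$-\eta\le\psi_z(\bar Z_i)<0<\psi_z(\bar Z_{i'})\le\eta.$$

Normalize the twin by Theorem 4.1, noting that $n/k$ is bounded. Let $Z_l\in\mathcal K$. Since $\pi_l'=\hat\pi_l+O(\eta)$, we have $z_l'=Z_l+s\mathbf 1+O(\eta)$ for some $s$. Take $i$ and $i'$ as above with $z=Z_l$. Then $l\in N_i$, so $z_l'\le\pi_i'$ and $s\le C\eta$. Also $l\notin N_{i'}$, so $z_l'\not\le\pi_{i'}'$ and $s\ge-C\eta$. This proves the bound on positions. The bound on scores follows from $Z_l-\hat\pi_l=(\log\hat\gamma_l)\mathbf 1$ and the same identity in the twin. □
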